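# Non-Trivial Coin Flipping Implies One-Way Functions under Post-Quantum or Quasi-Polynomial Security

Claude

*Autonomous unpublished manuscript*

## Abstract

A coin-flipping protocol is non-trivial if neither party can force its preferred outcome with probability above $1-\epsilon$, for some $\epsilon\ge1/\mathrm{poly}(n)$. Berman, Haitner and Tentes showed that such protocols imply one-way functions when $\epsilon$ is constant, and left smaller $\epsilon$ open. We prove the implication for every inverse-polynomial $\epsilon$, for classical protocols secure against either quantum polynomial time or classical quasi-polynomial time. Our attack approximates the saddle point of a KL-regularised game between the two cheaters. The analysis separates the contraction of the regularised dynamics, which is independent of the number $m$ of rounds, from the errors of policy evaluation. Given a sampler for the next honest bit, one party wins with probability above $1-\epsilon$ using $\mathrm{poly}(m/\epsilon)$ quantum calls or $(m/\epsilon)^{O(\log(1/\epsilon))}$ classical calls. We also prove that $m^{\Omega(\log(1/\epsilon))}$ classical calls are necessary. The case of classical polynomial-time security remains open, and cannot be resolved by attacks that use only this sampler.

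## 1 Introduction

Coin flipping allows two mutually distrustful parties to agree on a random bit (Blum, 1981). In its weak form, Alice wants the outcome $1$, Bob wants $0$, and the protocol has bias $1/2-\epsilon$ if an efficient cheater loses with probability at least $\epsilon$. One-way functions give protocols with negligible bias (Naor, 1991; Håstad et al., 1999). Some hardness is also necessary, because one of the two parties can win with certainty given unlimited time. It is natural to ask whether a very weak guarantee could rest on less than one-way functions.

A sequence of results has narrowed this possibility. Impagliazzo and Luby (1989) derived one-way functions from negligible bias. Maji, Prabhakaran and Sahai (2010) handled every inverse-polynomial $\epsilon$ for constant-round protocols. For arbitrarily many rounds, Haitner and Omri (2014) treated strong coin flipping with bias below $(\sqrt2-1)/2$, and Berman, Haitner and Tentes (2018) treated weak coin flipping with any constant $\epsilon$. The latter attack is efficient only for constant $\epsilon$, and its authors leave the general case open.

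The obstacles resemble those of reinforcement learning with a large state space. If one-way functions do not exist, a cheater can simulate honest play, but the simulation is reliable only near the honest distribution. Moreover, a policy on exponentially many transcripts cannot be stored. Each improvement step must call the previous policy many times, so the running time is exponential in the number of steps.

Our starting point is the approach of Tran et al. (2026) to constrained Markov decision processes. They regularise a saddle-point problem so that exponential policy updates contract independently of the number of states. They then treat critic and actor errors through oracle conditions, and convert the final potential into a guarantee for the last policy. We apply this scheme to a game between the two cheaters, regularised towards honest play. Regularisation keeps the attack near the honest distribution, and $O(\log(1/\epsilon))$ updates suffice for any number of rounds.

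**Contributions.** The question we study is whether *coin flipping with bias $1/2-1/\mathrm{poly}(n)$ and polynomially many rounds implies one-way functions*. We obtain three results.

*First*, we give a classical attack that runs in time $n^{O(\log(1/\epsilon))}$ if one-way functions do not exist (Theorem 5). This proves the implication for quasi-polynomially secure protocols. For constant $\epsilon$, it recovers the theorem of Berman et al.

*Second*, we implement the regularised attack in quantum polynomial time (Theorem 7). This settles the post-quantum form of the question, with only polynomial security loss.

*Third*, we show that the classical running time is optimal, up to the constant in the exponent, among attacks that access the protocol only by sampling honest play (Theorem 8).

The question remains open when $\epsilon=o(1)$ and security holds only against classical polynomial time. To our knowledge, no earlier result derives one-way functions from general protocols with inverse-polynomial $\epsilon$ under either of our security notions. Appendix A compares the results and credits the techniques we use.

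## 2 Preliminaries

Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. We view $\{0,1\}^{\le m}$ as a binary tree with root $\varnothing$. Its nodes are written $u,v$ and its leaves $w$.

**Coin-flipping protocols.** Alice and Bob are classical probabilistic polynomial-time parties with common input $1^n$. In an honest execution they always output the same bit. After padding, each round carries one bit, with Alice speaking in odd rounds and Bob in even rounds. For the analysis, we append a final round of Alice that contains her output and is never transmitted. Let $m$ be the total number of rounds, $\chi(w)$ the last bit of $w$, $P^\star$ the honest law of $w$, and $p^\star(b\mid u)$ its next-bit probabilities.

A cheating Alice *wins* if Bob outputs $1$, and a cheating Bob wins if Alice outputs $0$. The protocol is *$\epsilon$-secure* against a class of algorithms if every cheater in the class wins with probability at most $1-\epsilon(n)$ for all large $n$. Throughout, $1/\epsilon(n)\ge2$ is a polynomially bounded, efficiently computable integer. Quantum cheaters compute quantumly but exchange classical messages.

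**Sampling honest play.** A polynomial-time family $F=(F_n)$ is *one-way* against a class if every algorithm in the class, given $1^n$ and $F_n(x)$ for uniform $x$, finds a preimage with negligible probability. Our attacks use an inverter only through the following interface.

**Assumption 1 (Next-bit sampler).** There is a stateless procedure that, on any internal node $u$, outputs a bit with some law $p(\cdot\mid u)$, where
$$\sum_{t=1}^m\mathbb E_{w\sim P^\star}\big|p(1\mid w_{<t})-p^\star(1\mid w_{<t})\big|\le\gamma .$$

**Fact 1 (Impagliazzo and Luby, 1989).** For every polynomial-time family $f$ and polynomial $q$, there are a polynomial-time family $F$ and an oracle algorithm $\mathrm{Inv}$ with the following property. Given $\theta$ and a stateless randomised oracle that inverts $F_n$ with probability at least $\theta$, the algorithm runs in time $\mathrm{poly}(n/\theta)$, and $(\mathrm{Inv}(f_n(x)),f_n(x))$ is within total variation distance $1/q(n)$ of $(x,f_n(x))$ for uniform $x$.

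This reduction is black-box and makes classical queries, so the oracle may be a quantum algorithm; see also Kashefi and Kerenidis (2007).

**Lemma 2 (Samplers from inverters).** For every protocol and inverse-polynomial $\gamma$, there is a classical polynomial-time family $F$ with the following property. An algorithm that inverts $F_n$ with inverse-polynomial probability for infinitely many $n$ yields, with polynomial overhead, a sampler satisfying Assumption 1 for those $n$.

**Regularised two-player formulation.** We do all planning in the model defined by $p$, in which the sampler is exact. Let $P$ be its transcript law. Put $s(v)=1$ where Alice moves and $s(v)=-1$ where Bob moves. A joint policy $\pi$ assigns a next-bit law to every internal node, and $\mathbb E^\pi_u$ denotes expectation over its path from $u$ to a leaf $w$. For an inverse temperature $\beta\ge0$, define
$$J^\pi_\beta(u)\triangleq\mathbb E^\pi_u\Big[\beta\chi(w)-\sum_{v}s(v)\,\mathrm{KL}\big(\pi(\cdot\mid v)\,\|\,p(\cdot\mid v)\big)\Big],\tag{1}$$
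where $v$ ranges over the internal nodes of the path. Alice maximises this quantity and Bob minimises it, so each pays for deviating from $p$.

For a function $V$ on the nodes, write $s=s(v)$ and define the soft Bellman operator and the exponential policy by
$$TV(v)\triangleq s\log\sum_b p(b\mid v)e^{sV(vb)},\qquad \pi_V(b\mid v)\triangleq p(b\mid v)\,e^{s(V(vb)-TV(v))}.\tag{2}$$
The value $V^\star_\beta$ of the regularised game equals $\beta\chi$ at the leaves and satisfies $V^\star_\beta=TV^\star_\beta$ elsewhere.

## 3 Master Algorithm and Analysis

Direct evaluation of $V^\star_\beta$ requires a recursion of depth $m$. This section replaces it by $O(\beta)$ policy evaluations. We first analyse abstract critic and actor oracles, and construct implementations in Sections 4 and 5.

**Master algorithm.** The residual of $V$ at level $\beta$ is $r(v)\triangleq TV(v)-V(v)$ at internal nodes and $r(w)\triangleq\beta\chi(w)-V(w)$ at leaves. Our potential is
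$$\Phi_\beta(V)\triangleq\max_u\ \mathbb E^{\pi_V}_u\sum_v|r(v)|,$$
where the sum includes both $u$ and the leaf. Algorithm 1 raises the inverse temperature in constant steps and updates both players once per step.

> **Algorithm 1: Regularised self-play**
>
> 1. **Input:** a positive integer $\beta$. Set $\eta=1/50$, $K=50\beta$ and $\beta_k=k\eta$.
> 2. **Initialise:** $V_0\equiv0$ and $\pi^0=p$.
> 3. For $k=0,\dots,K-1$:
>    - Update critic: let $V_{k+1}$ approximate $J^{\pi^k}_{\beta_{k+1}}$.
>    - Update actor: set $\pi^{k+1}=\pi_{V_{k+1}}$.
> 4. **Output:** $\pi^K$. A cheater follows it in its own rounds.

**Policy-evaluation oracle.** The critic must be accurate in the model, at every node.

**Assumption 2 (Consistency at step $k$).** $\big\|V_{k+1}-J^{\pi^k}_{\beta_{k+1}}\big\|_\infty\le\zeta$, where $\zeta\triangleq1/(400(m+1))$.

**Actor oracle.** An *actor for $V$ with error $\epsilon_{\rm act}$* is a stateless procedure that, at every internal node $v$, outputs $1$ with probability within $\epsilon_{\rm act}$ of $\pi_V(1\mid v)$.

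**Last-iterate guarantee.** The theorem below bounds the potential and converts that bound into an attack on the real protocol.

**Theorem 3 (Contraction and conversion).**

*(i)* Let $\Phi_k\triangleq\Phi_{\beta_k}(V_k)$. If $\Phi_k\le1/5$ and Assumption 2 holds at step $k$, then
$$\Phi_{k+1}\le e^{2m\zeta}\big[6(\Phi_k+\eta)^2+2(m+1)\zeta\big].\tag{3}$$
In particular, $\Phi_k\le1/50$ implies $\Phi_{k+1}\le1/50$. Moreover, $\Phi_0=0$.

*(ii)* Let $V$ be any function with $\Phi_\beta(V)\le1/2$. Then $-1\le V\le\beta+1$. Suppose also that Assumption 1 holds with $\gamma\le e^{-\beta}$. Let the cheater be Alice if $V(\varnothing)\ge\beta/2$, and Bob otherwise. Using an actor for $V$ with error $\epsilon_{\rm act}$, this cheater wins against the real honest party with probability at least
$$1-3e^{-\beta/4}-m\epsilon_{\rm act}.\tag{4}$$

For the rest of the paper, we set
$$\beta=\lceil4\log(8/\epsilon)\rceil,\qquad\gamma=e^{-\beta},\qquad\epsilon_{\rm act}=\epsilon/(2m).\tag{5}$$
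Then $e^\beta=O(\epsilon^{-4})$, and (4) exceeds $1-\epsilon$.

The number of updates is now $O(\log(1/\epsilon))$, whereas the recursion of Berman et al. has depth at least of order $1/\epsilon$. In addition, the difference between $p$ and $p^\star$ enters only once, in the conversion. An inverter of inverse-polynomial accuracy therefore suffices, however often it is called.

## 4 Last-Iterate Attack for Classical Cheaters

We now implement both oracles by nested rollouts.

**Rollout policy-evaluation oracle.** Let $I=[-1,\beta+1]$. For $q\in[0,1]$ and $x_0,x_1\in I$, define
$$g_s(q,x_0,x_1)\triangleq\frac{qe^{sx_1}}{(1-q)e^{sx_0}+qe^{sx_1}},\qquad \kappa_s(q,x_0,x_1)\triangleq\mathrm{KL}\big(\mathrm{Ber}(g_s)\,\|\,\mathrm{Ber}(q)\big).$$
Every call in Algorithm 2 uses fresh randomness.

> **Algorithm 2: Nested rollouts with batch size $N$**
>
> $\mathrm{Actor}_k(v)$:
> 1. Let $\tilde q$ be the average of $N$ sampler calls at $v$.
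> 2. For $b=0,1$, let $\tilde x_b$ be the average of $N$ calls to $\mathrm{Roll}_k(vb)$, truncated to $I$.
> 3. Evaluate $g_{s(v)}$ and $\kappa_{s(v)}$ at $(\tilde q,\tilde x_0,\tilde x_1)$ to accuracy $N^{-1/2}$, obtaining dyadic numbers $\tilde g\in[0,1]$ and $\tilde\kappa\in[0,\beta+2]$.
> 4. Return a bit drawn from $\mathrm{Ber}(\tilde g)$, together with $\tilde\kappa$.
>
> $\mathrm{Roll}_k(u)$:
> 1. If $k=0$, return $0$.
> 2. Walk from $u$ to a leaf $w$, choosing each bit by $\mathrm{Actor}_{k-1}$.
> 3. Return $\beta_k\chi(w)-\sum_v s(v)\tilde\kappa(v)$.

We define $V_k(u)\triangleq\mathbb E[\mathrm{Roll}_k(u)]$. The batches are then unbiased estimates of $V_k$, and all bias is charged to Assumption 2. Because the contraction absorbs this bias, one batch size serves every level.

**Lemma 4 (Rollout certificates).** For some $N=\mathrm{poly}(m/\epsilon)$, Assumption 2 holds at every step, and $\mathrm{Actor}_K$ is an actor for $V_K$ with error $\epsilon/(2m)$.

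**Theorem 5 (Classical guarantee).** Under Assumption 1 with the parameters (5), there are two classical cheaters, each making $(m/\epsilon)^{O(\log(1/\epsilon))}$ sampler calls and other operations, of which at least one wins with probability above $1-\epsilon$. Consequently:

1. A protocol that is $\epsilon$-secure against classical time $n^{O(\log(1/\epsilon))}$ implies one-way functions.
2. A protocol that is $1/\mathrm{poly}(n)$-secure against quasi-polynomial time implies functions that are one-way against quasi-polynomial time.

## 5 Polynomial-Time Attack for Quantum Cheaters

The quasi-polynomial cost above comes from nesting. To remove it, we express the regularised saddle point through likelihood ratios, in which its defining equation is linear. A quantum computer can follow the resulting linear contraction on a single register. The conversion in Theorem 3(ii) then applies unchanged.

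**Two measurements.** Fix an internal node $u$, and take one qubit for each remaining round. Let
$$\mathrm{Rot}(q)\triangleq\begin{pmatrix}\sqrt{1-q}&-\sqrt q\\ \sqrt q&\sqrt{1-q}\end{pmatrix}.$$
The unitary $U_t$ applies $\mathrm{Rot}(p(1\mid v))$ to the qubit of round $t$, where $v$ is $u$ followed by the contents of the earlier qubits. Let $U$ apply these unitaries in increasing order of $t$. Then
$$|P\rangle\triangleq U|0\cdots0\rangle=\sum_w\sqrt{P(w\mid u)}\,|w\rangle .$$
Let $X$ project onto the transcripts with $\chi=1$. Let $\Pi\triangleq U\Pi_0U^\dagger$, where $\Pi_0$ projects onto the all-zero string and the strings whose last $1$ lies in a round of Alice.

**Proposition 6 (Value by alternating measurements).** Starting from $|P\rangle$, measure $X,\Pi,X,\Pi,\dots$ in turn. Let $a_k$ be the probability that the first $k$ measurements all accept, with $a_0=1$. Then
$$e^{V^\star_\beta(u)}=\sum_{k\ge0}(1-e^{-\beta})^k a_k.\tag{6}$$

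Regularisation supplies the discount factor in (6), so polynomially many terms suffice.

**Theorem 7 (Post-quantum guarantee).** Suppose Assumption 1 holds with the parameters (5), and the sampler is given as a quantum circuit. Then there are two quantum cheaters, running in time polynomial in $m/\epsilon$ and the circuit size, of which at least one wins with probability above $1-\epsilon$. Consequently, a protocol that is $1/\mathrm{poly}(n)$-secure against quantum polynomial time implies classically computable functions that are one-way against quantum polynomial time.

The restriction to classical communication matters. With quantum messages, weak coin flipping with small constant bias is possible unconditionally (Mochon, 2007).

## 6 Lower Bound

The gap between Theorems 5 and 7 is inherent in the sampler interface.

**Theorem 8 (Classical sampler complexity).** There are constants $c,C>0$ with the following property. Let $\epsilon\le1/16$, and let $m\ge C\log^2(1/\epsilon)$ be odd. Consider two classical cheaters that learn about the protocol only from the interaction and from at most $q$ calls to an exact next-bit sampler. If, on every $m$-round protocol with an unbiased honest output, one of them wins with probability at least $1-\epsilon$, then
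$$q\ge m^{c\log(1/\epsilon)}.$$

For $1/\epsilon\le\mathrm{poly}(m)$, this matches Theorem 5 up to the constant in the exponent. The hard protocols have an output function given by an oracle. The theorem does not exclude reductions that also invert other functions built from the protocol.

## 7 Conclusion

Regularising towards honest play gives an almost perfect attack that needs only an average-case inverter. As a result, every non-trivial coin-flipping protocol with post-quantum or quasi-polynomial security implies one-way functions. For classical polynomial-time security and vanishing $\epsilon$, we have neither a proof nor a full oracle separation. Theorem 8 shows that a proof would need more than simulated honest play.

### AI use statement

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## References

- I. Berman, I. Haitner and A. Tentes. Coin flipping of any constant bias implies one-way functions. *Journal of the ACM*, 2018. Preliminary version in STOC 2014.
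- M. Blum. Coin flipping by telephone. *CRYPTO*, 1981.
- S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
- D. Ding, C.-Y. Wei, K. Zhang and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*, 2023.
- D. Gavinsky, T. Lee, M. Santha and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.
- J. Grau-Moya, F. Leibfried and H. Bou-Ammar. Balancing two-player stochastic games with soft Q-learning. *IJCAI*, 2018.
- L. Grover and T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112, 2002.
- I. Haitner and E. Omri. Coin flipping with constant bias implies one-way functions. *SIAM Journal on Computing*, 2014.
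- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.
- R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.
- S. Jeffery and S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. *Quantum*, 2017.
- E. Kashefi and I. Kerenidis. Statistical zero knowledge and quantum one-way functions. *Theoretical Computer Science*, 2007.
- H. Maji, M. Prabhakaran and A. Sahai. On the computational complexity of coin flipping. *FOCS*, 2010.
- C. Marriott and J. Watrous. Quantum Arthur–Merlin games. *Computational Complexity*, 2005.
- C. Mochon. Quantum weak coin flipping with arbitrarily small bias. arXiv:0711.4114, 2007.
- M. Naor. Bit commitment using pseudorandomness. *Journal of Cryptology*, 1991.
- R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*, 2008.
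- N. P. Tran, T. H. M. Huynh, T. P. Le, V.-T. Nguyen, Q. Nguyen and L. Tran-Thanh. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv preprint, 2026.
- B. Zhan, S. Kimmel and A. Hassidim. Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure. *ITCS*, 2012.

## Appendix A: Related Works

**Table A.** Coin-flipping protocols known to imply one-way functions. The last column gives the class of cheaters against which security is assumed.

| | Rounds | Bias | Security against |
|---|---|---|---|
| Impagliazzo and Luby | polynomial | negligible | classical polynomial time |
| Maji et al. | constant | $1/2-1/\mathrm{poly}(n)$ | classical polynomial time |
| Haitner and Omri (strong coin flipping) | polynomial | $(\sqrt2-1)/2-o(1)$ | classical polynomial time |
| Berman et al. | polynomial | $1/2-\Omega(1)$ | classical polynomial time |
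| **Theorem 5** | polynomial | $1/2-\epsilon$ | classical time $n^{O(\log(1/\epsilon))}$ |
| **Theorem 7** | polynomial | $1/2-1/\mathrm{poly}(n)$ | quantum polynomial time |

**Attacks by honest continuation.** The closest work is Berman et al. (2018), from which we take the use of a recursively defined attacker built on simulated honest play. Their attacker repeatedly conditions on winning, and a pruning argument keeps it where the inverter is accurate. Here the two cheaters are trained against each other, and a single second-moment identity controls both success and distance from honest play.

**Regularised policy optimisation.** The division into contraction, oracle errors and conversion follows Tran et al. (2026), who build on the regularised dynamics of Ding et al. (2023). Their iteration count is polynomial in the horizon, which would make nested evaluation exponential. We therefore use full steps and a residual potential. Two-player soft Bellman equations appear in Grau-Moya et al. (2018), and local quadratic convergence of soft policy iteration in Cen et al. (2022). Raising the terminal payoff in small increments while controlling conditional quadratic variation follows the treatment of quadratic backward equations by Tevzadze (2008).

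**Quantum evaluation of game trees.** The quantity $e^{-V^\star_\beta}$ combines by harmonic and arithmetic means, so it is the resistance of a series-parallel network. Jeffery and Kimmel (2017) use quantum estimates of such resistances to play NAND trees against a random opponent. Regularisation confines our resistances to a polynomial range for every protocol. The state preparation is that of Grover and Rudolph (2002), and the alternating measurements follow Marriott and Watrous (2005).

**Query lower bounds.** Zhan et al. (2012) prove a superpolynomial quantum advantage for trees with hidden structure, with a logarithmic classical cost per level. Our construction has a polynomial cost per level. Its composition step adapts the conflict-based simulation of Gavinsky et al. (2019).

## Appendix B: Proofs for Sections 2 and 3

We construct the sampler and record two tools, and then prove the two parts of Theorem 3.

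### B.1 The sampler and technical lemmas

**Proof of Lemma 2.** Let $m'\in[m,2m)$ be a power of two. Let $f_n$ map the coins of both parties and an index $t\in\{1,\dots,m'\}$ to $(t,w_{<t})$, where $w$ is the resulting transcript. Apply Fact 1 with error $\gamma/(2m)$. On a node $u$, the sampler runs $\mathrm{Inv}(|u|+1,u)$ and outputs bit $|u|+1$ of the transcript generated by the returned coins. It outputs $0$ if the answer is malformed.

The true preimage would give a bit of law $p^\star(\cdot\mid u)$. By data processing, the sum in Assumption 1 is therefore at most $m'\gamma/(2m)\le\gamma$. ∎

The next bound is a discrete form of Khas'minskii's lemma.

**Lemma 9 (Moments of path sums).** Let $c\ge0$ be a function on the nodes, and let $S$ be its sum along a path, including both endpoints. If $\mathbb E^\pi_uS\le\theta$ for all $u$, then $\mathbb E^\pi_uS^j\le j!\,\theta^j$ for all $u$ and $j$. Hence $\mathbb E^\pi_ue^{S/(2\theta)}\le2$.

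*Proof.* Let $S_t$ be the sum from the $t$-th node $v_t$ onwards. Then $S_t^j-S_{t+1}^j\le j\,c(v_t)S_t^{j-1}$. Condition on $v_t$, apply the induction hypothesis to $S_t^{j-1}$, and sum over $t$. This proves the moment bound, and the exponential series gives the last claim. ∎

Fix $V$, $\beta$ and a starting node $u$. Along a path, let $\rho\triangleq\sum_v r(v)$, including both endpoints. Let $L_A$ and $L_B$ be the products of the factors $e^{s(V(vb)-TV(v))}$ over Alice's and Bob's moves, respectively. Each is the terminal value of a martingale under $p$ with mean one, and $L_AL_B$ is the density of the path law of $\pi_V$ with respect to that of $p$. Telescoping gives
$$\log\frac{L_A}{L_B}=\sum_{v\text{ internal}}\big(V(vb)-TV(v)\big)=\beta\chi-V(u)-\rho.\tag{7}$$
Under $\pi_V$, the expectation of the left side is the expected signed KL sum in (1). Therefore
$$J^{\pi_V}_\beta(u)=V(u)+\mathbb E^{\pi_V}_u[\rho].\tag{8}$$

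### B.2 The master recursion

**Proof of Theorem 3(i).** Write $V=V_k$ and $\pi=\pi^k$, and take residuals at level $\beta_{k+1}$. Raising the level changes only the leaf residuals, each by at most $\eta$. Hence
$$\Phi_{\beta_{k+1}}(V)\le\phi\triangleq\Phi_k+\eta\le1/4 .$$
By (8), exact evaluation returns $V^+=V+\Delta$, where $\Delta(u)=\mathbb E^\pi_u[\rho]$ and $|\Delta|\le\phi$. Let $\pi^+$ and $r^+$ be the policy and residual of $V^+$.

*Local error.* At the leaves, $r^+=0$. Fix an internal node $v$, draw $b\sim\pi(\cdot\mid v)$, and put
$$Y\triangleq s\big(\Delta(vb)-\mathbb E\Delta(vb)\big),\qquad\omega(v)\triangleq\mathbb EY^2 .$$
We have $\Delta(v)=r(v)+\mathbb E\Delta(vb)$ and $TV^+(v)=TV(v)+s\log\mathbb Ee^{s\Delta(vb)}$. It follows that $r^+(v)=s\log\mathbb Ee^Y$ and $\pi^+=\pi e^Y/\mathbb Ee^Y$ at $v$.

Now $\mathbb EY=0$, $\mathbb Ee^Y\ge1$ and $|Y|\le1$. The inequalities $e^y\le1+y+y^2$ and $0\le y(e^y-1)\le2y^2$, valid for $|y|\le1$, give
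$$|r^+(v)|\le\omega(v),\qquad\mathrm{KL}\big(\pi^+(\cdot\mid v)\,\|\,\pi(\cdot\mid v)\big)\le\mathbb E[Y(e^Y-1)]\le2\omega(v).\tag{9}$$

*Total variance.* Let $W$ be the sum of $\omega$ along the path, with $\omega=0$ at leaves. Under $\pi$, the Doob martingale of $\rho$ has increments $\Delta(vb)-\mathbb E\Delta(vb)$. Lemma 9 applied to $|r|$ therefore gives, for every $u$,
$$\mathbb E^\pi_uW=\mathrm{Var}^\pi_u(\rho)\le2\phi^2 .$$
Applying the lemma to $\omega$ yields $\mathbb E^\pi_ue^{\lambda W}\le2$ for $\lambda\triangleq1/(4\phi^2)\ge4$.

*Contraction.* The Donsker–Varadhan inequality states that $\mathbb E_QZ\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^Z$. Apply it to the path laws of $\pi^+$ and $\pi$. By the chain rule and (9),
$$\lambda\,\mathbb E^{\pi^+}_uW\le2\,\mathbb E^{\pi^+}_uW+\log2 .$$
Using (9) again,
$$\Phi_{\beta_{k+1}}(V^+)\le\frac{\log2}{\lambda-2}\le8\phi^2\log2\le6\phi^2 .$$

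*Critic error.* The operator $T$ is nonexpansive in the supremum norm. Replacing $V^+$ by $V_{k+1}$ thus changes each of the at most $m+1$ residuals on a path by at most $2\zeta$. It multiplies the probability of the path by at most $e^{2m\zeta}$. This proves (3).

If $\Phi_k\le1/50$, the right side of (3) is at most $e^{0.005}(0.0096+0.005)<1/50$. Finally, all residuals of $V_0\equiv0$ vanish at level $0$. ∎

### B.3 Conversion from the regularised game

**Proof of Theorem 3(ii).**

*Second moments.* Lemma 9 gives $\mathbb E^{\pi_V}_ue^{\pm\rho}\le2$. Substituting (7) and the density $L_AL_B$, we obtain
$$\mathbb E^p_u\big[e^{-\beta\chi}L_A^2\big]\le2e^{-V(u)},\qquad\mathbb E^p_u\big[e^{-\beta(1-\chi)}L_B^2\big]\le2e^{V(u)-\beta}.\tag{10}$$
Both left sides are at least $e^{-\beta}$, since $L_A$ and $L_B$ have mean one. Hence $-\log2\le V(u)\le\beta+\log2$.

*Success in the model.* Take $u=\varnothing$ and suppose $V(\varnothing)\ge\beta/2$. By (10) and Cauchy–Schwarz,
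$$\mathbb E_P[(1-\chi)L_A]\le\sqrt2\,e^{-\beta/4},\qquad\mathbb E_P[L_A^2]\le2e^{\beta/2}.\tag{11}$$

*Transfer to the real protocol.* For a node $v$ in the support of $P^\star$, let $\mu(v)$ be the product of $\min\{p,p^\star\}$ over the edges leading to $v$. Put $\mu(v)=0$ elsewhere. Then $\mu\le P$ and $\mu\le P^\star$. From one depth to the next, the total mass of $\mu$ falls by $\sum_v\mu(v)|p(1\mid v)-p^\star(1\mid v)|$. Assumption 1 therefore gives $\sum_w(P(w)-\mu(w))\le\gamma$.

Let Alice follow $\pi_V$ exactly against the real Bob, drawing the untransmitted bit privately. The pairs of coin strings consistent with given transmitted bits form a product set. Thus, while the transcript stays in the support of $P^\star$, Bob's next bit has law $p^\star$. Since honest outputs agree, his output on a leaf $w$ in that support is $\chi(w)$.

The probability of such a leaf is the product of $\pi_V$ over Alice's moves and $p^\star$ over Bob's moves, which is at least $L_A(w)\mu(w)$. By Cauchy–Schwarz and (11), Alice wins with probability at least
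$$\sum_w\chi L_A\mu\ \ge\ \mathbb E_P[\chi L_A]-\sqrt{\gamma\,\mathbb E_P[L_A^2]}\ \ge\ 1-2\sqrt2\,e^{-\beta/4}.$$
Coupling the actor with $\pi_V$ round by round loses at most $m\epsilon_{\rm act}$.

If $V(\varnothing)<\beta/2$, apply the same argument to Bob, using $L_B$, $1-\chi$ and the second inequality in (10). ∎

## Appendix C: Proofs for Section 4

**Proof of Lemma 4.**

*Sensitivity of one step.* Let $Z$ be the denominator of $g=g_s$, so that $\kappa_s=s((1-g)x_0+gx_1)-\log Z$. On $[0,1]\times I^2$,
$$|\partial_qg|,\ |\partial_q\log Z|\le e^{\beta+2},\qquad|\partial_{x_b}g|=g(1-g),\qquad|\partial_{x_b}\kappa_s|=g(1-g)|x_1-x_0| .$$
Hence $g_s$ and $\kappa_s$ are $\Lambda$-Lipschitz in the $\ell_1$ norm, with $\Lambda\triangleq(\beta+3)e^{\beta+2}$. Also $0\le\kappa_s\le\beta+2$.

Every rollout is bounded in absolute value by $R\triangleq(m+1)(\beta+2)$. Choose $N=\mathrm{poly}(m/\epsilon)$ so that
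$$\nu\triangleq\frac{4\Lambda R}{\sqrt N}\le\frac{\epsilon}{1200\,R\,m(m+1)} .$$

*Actor error.* We argue by induction, starting from $\Phi_0=0$. Suppose that $\Phi_k\le1/50$. Theorem 3(ii), applied at level $\beta_k$, shows that $V_k$ takes values in $I$, so truncation cannot increase the estimation error. Thus $\tilde q,\tilde x_0,\tilde x_1$ estimate $p(1\mid v),V_k(v0),V_k(v1)$, each with expected absolute error at most $R/\sqrt N$. Allowing for rounding, $\mathbb E\tilde g$ is within $\nu$ of $\pi^k(1\mid v)$, and $\mathbb E\tilde\kappa$ is within $\nu$ of $\mathrm{KL}(\pi^k(\cdot\mid v)\|p(\cdot\mid v))$.

*Critic error.* The walk in $\mathrm{Roll}_{k+1}$ is Markov, with transition probabilities given by $\mathbb E\tilde g$. Conditioned on reaching a node, its expected cost there is $\mathbb E\tilde\kappa$. Replacing these costs by the exact divergences changes the mean by at most $m\nu$. Replacing the transitions by $\pi^k$ changes the path law by at most $m\nu$ in total variation, and hence the mean by at most $2Rm\nu$. Therefore
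$$\big\|V_{k+1}-J^{\pi^k}_{\beta_{k+1}}\big\|_\infty\le3Rm\nu\le\zeta .$$
Theorem 3(i) now gives $\Phi_{k+1}\le1/50$, which closes the induction. At $k=K$, the actor error is at most $\nu\le\epsilon/(2m)$. ∎

**Proof of Theorem 5.** Each cheater runs $\mathrm{Actor}_K$ in its own rounds. By Lemma 4 and Theorem 3, one of them wins with probability above $1-\epsilon$. The number $c_k$ of sampler calls made by $\mathrm{Roll}_k$ satisfies $c_0=0$ and $c_{k+1}\le mN(2c_k+1)$. The attack thus makes at most
$$(3mN)^{K+1}=(m/\epsilon)^{O(\log(1/\epsilon))}$$
calls, with polynomial additional work per call.

For the consequences, take $F$ from Lemma 2 with $\gamma$ as in (5). A polynomial-time inverter with non-negligible success gives two cheaters running in time $n^{O(\log(1/\epsilon))}$. One of them wins with probability above $1-\epsilon$ for infinitely many $n$, contradicting security. A quasi-polynomial-time inverter likewise gives quasi-polynomial-time cheaters. ∎

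## Appendix D: Proofs for Section 5

**Proof of Proposition 6.** For a function $D$ on the leaves below $u$, write $|D\rangle\triangleq\sum_w\sqrt{P(w\mid u)}\,D(w)|w\rangle$.

*Martingale differences.* Suppose $D$ depends only on $w_{\le t}$ and has conditional mean zero given $w_{<t}$. Undoing $U_m,\dots,U_{t+1}$ on $|D\rangle$ returns the qubits after round $t$ to zero. For each prefix $v$ of length $t-1$, the qubit of round $t$ is then proportional to $\sum_b\sqrt{p(b\mid v)}\,D(vb)|b\rangle$.

By the mean-zero condition, this vector is orthogonal to $\mathrm{Rot}(p(1\mid v))|0\rangle$. Undoing $U_t$ therefore sends it to a multiple of $|1\rangle$. The remaining unitaries act only on earlier qubits. Hence $U^\dagger|D\rangle$ is supported on strings whose last $1$ lies in round $t$.

Now take $V=V^\star_\beta$. The function $L_A-1$ is a sum of such differences over Alice's rounds, and $L_B-1$ is a sum over Bob's rounds. Consequently,
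$$\Pi|P\rangle=|P\rangle,\qquad\Pi|L_A\rangle=|L_A\rangle,\qquad\Pi|L_B\rangle=|P\rangle .$$

*The fixed point.* Put $\delta=e^{-\beta}$. Since $\rho=0$, identity (7) reads
$$|L_A\rangle-(1-\delta)X|L_A\rangle=e^{-V(u)}|L_B\rangle .$$
Applying $\Pi$ shows that $\psi\triangleq e^{V(u)}|L_A\rangle$ satisfies
$$\psi=|P\rangle+(1-\delta)\,\Pi X\Pi\,\psi .$$
The right side is a contraction in $\psi$ with factor at most $1-\delta$. Thus $\psi=\sum_k(1-\delta)^k(\Pi X\Pi)^k|P\rangle$. Since $\langle P|L_A\rangle=1$,
$$e^{V(u)}=\sum_{k\ge0}(1-\delta)^k\langle P|(\Pi X\Pi)^k|P\rangle .$$
Finally, $a_{2j}=\|(\Pi X\Pi)^j|P\rangle\|^2$ and $a_{2j+1}=\|X(\Pi X\Pi)^j|P\rangle\|^2$. In both cases $a_k=\langle P|(\Pi X\Pi)^k|P\rangle$. ∎

**Proof of Theorem 7.**

*Implementing the rotations.* Make the sampler circuit unitary, with a read-only input register. To implement $U_t$, run $N$ copies on fresh ancillas, apply $\mathrm{Rot}(\tilde q)$ to the target controlled on the frequency $\tilde q$ of their outputs, and undo the copies. In operator norm,
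$$\|\mathrm{Rot}(q)-\mathrm{Rot}(q')\|^2=(\sqrt q-\sqrt{q'})^2+(\sqrt{1-q}-\sqrt{1-q'})^2\le2|q-q'| .$$
For a fixed control $v$, the squared distance from the ideal output with clean ancillas is therefore at most $2\,\mathbb E|\tilde q-p(1\mid v)|\le N^{-1/2}$. The circuit is block diagonal in $v$, so the same bound holds on superpositions. The construction also implements $U_t^\dagger$, and compilation into a universal gate set adds a negligible error.

A run of $k$ measurements uses $O(km)$ rotations. After deferring the measurements, the errors add in norm. The run therefore accepts with probability $a_k\pm O(kmN^{-1/4})$.

*Estimating the value.* Fix $\nu>0$. Truncating (6) after $\lceil e^\beta\log(2e^\beta/\nu)\rceil$ terms loses at most $\nu/2$. We estimate each retained $a_k$ by repetition, with a sufficiently large $N$. Using $\mathrm{poly}(me^\beta/\nu)$ applications of the sampler circuit and its inverse, we obtain $e^{V^\star_\beta(u)}$ within $\nu$, except with probability $\nu$.

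The true value lies in $[1,e^\beta]$. Truncating to this interval and taking logarithms gives $V^\star_\beta(u)$ within $\nu$. At leaves the value is known exactly.

*The attack.* At a node $v$, estimate $V^\star_\beta(v0)$, $V^\star_\beta(v1)$ and $p(1\mid v)$ to this accuracy and confidence. Send $1$ with probability $g_{s(v)}$ evaluated at the estimates. By the Lipschitz bound in Appendix C, this is an actor for $V^\star_\beta$ with error $O(\Lambda\nu)$. The error is at most $\epsilon/(2m)$ for some $\nu=1/\mathrm{poly}(m/\epsilon)$.

Since $\Phi_\beta(V^\star_\beta)=0$, Theorem 3(ii) gives the success probability. The family $F$ of Lemma 2 is then one-way against quantum polynomial time, by the argument used for Theorem 5. ∎

## Appendix E: Proofs for Section 6

The hard protocol consists of blocks of uniformly random bits. Each block has a hidden owner, whose bits determine the owner of the next block. We first show that one block conceals its owner, and then compose blocks.

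### E.1 A single block

Let $h$ be a large odd integer, $Q=\lfloor h^{1/15}\rfloor$ and $M=Q^4$. Type $\sigma=1$ denotes Alice and type $\sigma=0$ denotes Bob. The owner's rounds in a block $z\in\{0,1\}^{2h}$ are $t_j=2j-\sigma$ for $j=1,\dots,h$. Draw an independent uniform mask $\alpha(v)\in\{0,1\}$ for every prefix $v$, and set
$$y_j(z)\triangleq(-1)^{z_{t_j}+\alpha(z_{<t_j})}.$$
Stop the walk with steps $y_j(z)$ when it reaches $\pm M$, or at time $h$. Let $G(z)=1$ if it stops at a positive value, and $G(z)=0$ otherwise.

**Lemma 10.** For every adaptive algorithm making at most $Q$ queries to $G$, the answer sequences under the two types have total variation distance $\theta_0=O(Q^{-2})$.

*Proof.* We may assume that the queries are distinct. For query $i\ge2$, let its parent be an earlier query with the longest common prefix. Let $d_i$ be the first position at which they differ, and put $j_i=\lceil d_i/2\rceil$. Under either type, the steps before $j_i$ equal those of the parent, and the steps after $j_i$ are fresh uniform signs. All steps of the first query are fresh.

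Define an ideal process with the same copying rule and the same fresh signs, but with step $j_i$ set to zero. It answers according to which of $\pm(M-Q)$ its walk reaches first, and answers $0$ if it reaches neither. This process does not depend on the type. While the queries coincide, real and ideal partial sums differ by at most $Q$. The two answer sequences therefore agree unless some ideal walk does one of the following:

- (a) it never reaches $\pm(M+Q)$;
- (b) it visits both $M-Q$ and $-(M-Q)$ before reaching $\pm(M+Q)$.

Each ideal walk consists of at most $Q$ pieces separated by zeros. Each piece is an initial segment of the fresh signs of some query, and one piece has length at least $\ell\triangleq\lfloor h/Q\rfloor-1$. Under (a), the first $\ell$ fresh signs of some query thus sum to at most $4M$ in absolute value. This has probability $O(QM/\sqrt\ell)=O(Q^{-2})$.

For (b), run the ideal process while revealing each walk only up to its first visit to $\pm(M-Q)$. This determines all queries and answers. Walks that share a sign also share all earlier steps, so the signs after these visits remain unrevealed, independent and uniform. By gambler's ruin, a walk started at $M-Q$ reaches $-(M-Q)$ before $M+Q$ with probability at most $Q/M$. A union bound gives probability at most $Q^2/M=Q^{-2}$ for (b).

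Both types are therefore within $O(Q^{-2})$ of the ideal process. ∎

### E.2 Composition

Call a pair $(\mathcal D_0,\mathcal D_1)$ of distributions on tables *$\theta$-concealing* if there is a stateful simulator holding a sealed bit $\sigma$ with two properties. First, its answers to any adaptive algorithm are distributed as if the table were drawn from $\mathcal D_\sigma$. Second, it opens the seal with probability at most $\theta$ times the expected number of queries, counted up to and including the query that causes the opening. Until that moment, its behaviour does not depend on $\sigma$.

A level-$0$ table of type $\sigma$ is the single bit $\sigma$. To draw a level-$j$ table of type $\sigma$, draw $G$ of type $\sigma$ and attach to each block $z$ an independent level-$(j-1)$ table of type $G(z)$.

**Lemma 11.** The two types of level-$j$ table are $\theta^j$-concealing, for some $\theta=O(1/Q)$.

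*Proof.* We first simulate $G$. Given the past answers, let $c_\sigma$ be the probability that the next answer is $1$ under type $\sigma$. Draw $\xi$ uniformly from $[0,1]$ and answer $\mathbf 1\{\xi<c_\sigma\}$. The seal must be opened only if $\xi$ lies between $c_0$ and $c_1$.

Fix a deterministic algorithm that makes at least one query. Let $\Pr_\sigma(\tau)$ be the probability of an answer history $\tau$ under type $\sigma$. The simulator reaches $\tau$ unopened with probability at most $\min_\sigma\Pr_\sigma(\tau)$. By Lemma 10, it opens at a given query $t\le Q$ with probability at most
$$\sum_\tau{\Pr}_0(\tau)|c_0-c_1|\le\sum_\tau|{\Pr}_0(\tau1)-{\Pr}_1(\tau1)|+\sum_\tau|{\Pr}_0(\tau)-{\Pr}_1(\tau)|\le4\theta_0 .$$
Here $\tau$ ranges over histories of length $t-1$ that are possible under both types and lead to another query.

By Markov's inequality, an opening after query $Q$ has probability at most $1/Q$ times the expected number of queries. Thus $G$ is $\theta$-concealing with $\theta=4Q\theta_0+1/Q$. Averaging extends this to randomised algorithms.

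Level $0$ is $1$-concealing. At level $j$, give each block $z$ its own level-$(j-1)$ simulator. When that simulator opens its seal, obtain the bit by querying the simulator of $G$ at $z$. Replacing the outer simulator by a real table, and then each inner simulator in turn, shows that the answers have the correct law.

Each simulator sees the rest of the system as an adaptive algorithm. The outer seal is opened with probability at most $\theta$ times the expected number of inner openings. By induction, that expectation is at most $\theta^{j-1}$ times the expected number of queries. ∎

### E.3 Proof of Theorem 8

Let $k=\lfloor\log_2(1/\epsilon)\rfloor-2\ge2$, and let $h$ be the largest odd integer with $2hk+1\le m$. For large $C$, we have $h=\Omega(\sqrt m)$ and $\theta\le m^{-\Omega(1)}$.

The parties exchange $2hk$ uniform bits, followed by padding. They output the corresponding entry of a level-$k$ table of type $0$, so Bob owns the first block. Each sampler call can be answered with at most one query to the table.

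Fix the table. If an honest party owns a block, the steps of its walk are independent and uniform, whatever the opponent sends. That party therefore owns the next block with probability exactly $1/2$, where owning level $0$ means winning. It follows that the honest output is unbiased. It also follows that, on every table, a cheating Alice loses with probability at least $2^{-k}>\epsilon$.

Suppose that $q\le\theta^{-(k-1)}/2$, and consider a cheating Bob on a random table. Answer his queries to the level-$(k-1)$ tables using the simulators of Lemma 11. Let $E$ be the event that no seal has been opened when the first block $z$ ends. Then
$$\Pr(E)\ge1-q\theta^{k-1}\ge1/2 .$$
The event $E$, and the value of $z$ on $E$, do not depend on the top-level function $G$. Since $G(z)$ is uniform for each fixed $z$, Alice owns the second block with probability at least $1/4$. She then wins with conditional probability at least $2^{-(k-1)}$.

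Hence there is a table on which Bob loses with probability at least $2^{-k-1}>\epsilon$. Both cheaters fail on that table, contrary to the hypothesis. We conclude that
$$q>\theta^{-(k-1)}/2\ge m^{c\log(1/\epsilon)}$$
for a suitable constant $c>0$. ∎
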